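# Two-Way Hybrid XPath with Multiway Comparisons Is Decidable Exactly over Data of Bounded Shrub-Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure axioms allow hybrid XPath to impose structure on data values, but they give no indication of which extensions are decidable. We answer this question for hybrid XPath on data graphs with inverse axes and *multiway comparisons*, which test a quantifier-free condition on the values at the ends of any number of paths. Let $T$ be any set of universal first-order sentences about values, in a finite relational signature. Suppose that the finite models of $T$ have bounded shrub-depth, that is, they are definable without quantifiers from boundedly many nested equivalence relations and colors. Then satisfiability over $T$ is in 2ExpTime, also in the presence of the Kleene star, and star-free expressions have the finite model property. The bound is tight whenever $T$ has an infinite model. For every other $T$, satisfiability and finite satisfiability are undecidable, even without the star.

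## 1. Introduction

Semi-structured documents and graph databases combine a navigational structure with values taken from a large domain. XPath queries both at once on trees, and it has been adapted to graphs [LMV16]. Its navigational core is a modal logic. It goes beyond modal logic through the comparison $\langle\alpha=\beta\rangle$, which holds at a node if the paths $\alpha$ and $\beta$ lead from it to equal values. Many static analysis tasks reduce to satisfiability, and comparisons are the main difficulty in deciding it [BFG08, Fig12].

Hybrid XPath adds nominals, which name nodes, and jumps $@_i$ to named nodes [AF21]. Areces, Cassano and Fervari [ACF25] develop tableaux for this logic, with several equality criteria, and extend them by pure axioms. Such axioms can introduce inverse axes, and they can describe the data. For instance,
$$\langle @_i=_{\mathsf{city}}@_j\rangle\to\langle @_i=_{\mathsf{country}}@_j\rangle$$
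says that one criterion refines another. The authors note that the decidability of these extensions has to be examined one extension at a time. They also propose moving on to concrete domains and to languages such as GQL. Both remarks lead to the same question: over which data is reasoning possible?

In those settings a condition may involve more than two values. For example,
$$\neg\langle\mathsf{low},\ @_i\,\mathsf{item},\ \mathsf{high}\rangle_{x_1<x_2\wedge x_2<x_3}$$
says that no item of the catalogue $i$ is priced strictly between a low and a high price of the current node. We call this constructor a *multiway comparison*. It is the XPath version of the predicate restriction of description logics with concrete domains [BH91]. It also brings pure axioms about data into the language, since a negated comparison states a universal law for the values on the given paths.

Earlier work gives sufficient conditions for decidability or treats particular domains. Results for $\omega$-admissible domains [LM07, BDK24, DG26] use paths that are functional or very short, and [BDK24] leaves longer non-functional paths for future work. Longer paths over the integers are treated in [LOS20] for an extension of $\mathcal{ALC}$. XPath with general data comparisons is axiomatized in [AFG24].

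**Contributions.** We classify all universal theories $T$ of data values in finite relational signatures, for hybrid XPath on graphs with inverse axes and multiway comparisons (Theorem 6.1).

- If $T$ has bounded shrub-depth, satisfiability is in 2ExpTime, even with the Kleene star. It is 2ExpTime-complete if $T$ has an infinite model. Satisfiable star-free expressions have finite models.
- Otherwise, satisfiability and finite satisfiability are undecidable, even without the star.

We assume neither homogeneity nor any form of effectiveness of $T$. Thus nested equality tests and finitely many unary properties are essentially all the structure on data that this language can support. The undecidability proof uses an inverse axis and comparisons with more than two arguments. We do not classify the fragments that lack these features.

Shrub-depth comes from structural graph theory [GHN+19]. Graph classes of unbounded shrub-depth transduce all paths [OPS25], and hereditary ones interpret all paths [Mäh25]. We need a statement of this kind for relations of any arity and for formulas without quantifier alternation (Theorem 4.10). Our proof uses the decomposition of a structure into components over an elementary submodel, due to Baldwin and Shelah [BS85] and applied to finite structures in [GMM+23, PT25]. The idea of recovering a path from parallel copies of it is Mählmann's [Mäh25]. The proof relies on none of these results.

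**Organization.** Section 2 defines the logic. Section 3 introduces counters and derives undecidability from them. Section 4 shows that a theory without counters has bounded shrub-depth. Section 5 gives the decision procedure, the finite model property and the lower bound. Section 6 assembles the dichotomy and applies it. Section 7 lists open questions.

## 2. Preliminaries

Fix countably infinite sets of propositions $p$, nominals $i$ and relation symbols $\mathsf a$. Fix also a finite relational *data signature* $\sigma$, and let $r\ge2$ bound its arities. A *data theory* is any set $T$ of universal $\sigma$-sentences, possibly with equality. Its models are closed under substructures.

**Definition 2.1.** Path and node expressions are given by
$$\alpha,\beta::=\mathsf a\mid\mathsf a^-\mid @_i\mid\varphi?\mid\alpha\beta\mid\alpha\cup\beta\mid\alpha^*$$
$$\varphi,\psi::=p\mid i\mid\neg\varphi\mid\varphi\wedge\psi\mid\langle\alpha_1,\dots,\alpha_k\rangle_\theta,$$
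where $k\ge1$ and $\theta(x_1,\dots,x_k)$ is a quantifier-free $\sigma$-formula. The last expression is a *comparison* of *arity* $k$. An expression without $*$ is *star-free*.

We write $\langle\alpha=\beta\rangle$ and $\langle\alpha\ne\beta\rangle$ for the binary comparisons with conditions $x_1=x_2$ and $x_1\neq x_2$. Further, $\langle\alpha\rangle\varphi:=\langle\alpha\,\varphi?\rangle_{x_1=x_1}$, $[\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$, and $i{:}\varphi:=\langle @_i\rangle\varphi$.

**Definition 2.2.** A *model* consists of a nonempty set $N$ of nodes, relations $R_{\mathsf a}\subseteq N^2$, a valuation of the propositions, a node for each nominal, a $\sigma$-structure $A$ of *values*, and a map $\delta:N\to A$. It is a *$T$-model* if $A\models T$, and *finite* if $N$ is finite.

The seven kinds of paths denote, in order, $R_{\mathsf a}$, its inverse, the jump to the node named $i$, the identity restricted to $\varphi$, composition, union, and reflexive transitive closure. Propositions, nominals and Booleans have their usual meaning. The comparison $\langle\alpha_1,\dots,\alpha_k\rangle_\theta$ holds at $x$ iff $x$ has $\alpha_l$-successors $y_l$, for $l\le k$, with $A\models\theta(\delta(y_1),\dots,\delta(y_k))$.

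Restricting $A$ to the image of $\delta$ does not affect truth.

**Example 2.3.** The models of [ACF25] correspond to the theory saying that each of finitely many relations $\approx_{\mathsf c}$ is an equivalence. A pure axiom that is a Boolean combination of expressions $\langle @_i=_{\mathsf c}@_j\rangle$ adds a universal sentence to this theory. Note that $=$ in a data theory is equality of values. Data theories do not constrain the identity of nodes.

Throughout, *type* and *indiscernible* refer to quantifier-free formulas. We write $\mathrm{tp}(\bar a/F)$ for the type of $\bar a$ over $F$, and $\bar a\equiv\bar b$ if the two tuples have the same type. An *embedding* is a map that preserves types.

**Definition 2.4.** An *$m$-nesting* on a set $X$ consists of equivalence relations $E_1\supseteq\dots\supseteq E_m$ and a coloring of $X$ with $m$ colors. Let $A$ be a finite $\sigma$-structure. A set $X\subseteq A$ is *$m$-shallow in $A$* if it carries an $m$-nesting such that tuples with the same type in the nesting have the same $\sigma$-type over $A\setminus X$. A data theory has *bounded shrub-depth* if, for some $m$, each of its finite models is $m$-shallow in itself.

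For graphs this is the notion of [GHN+19], since a nesting is a tree model of bounded height.

## 3. Counters and Undecidability

In this section we isolate what the logic needs from the data in order to count. A *colored* structure is an expansion by finitely many unary predicates. A formula is *simple* if it is a Boolean combination of existential formulas.

**Definition 3.1.** A *counter* for $T$ is a pair of simple formulas $Z(\bar x)$ and $S(\bar x,\bar y)$, with $|\bar x|=|\bar y|=s$, over $\sigma$ and finitely many new unary predicates, such that:

- **(C1)** Every colored model $A$ of $T$ has a partial map $v:A^s\to\mathbb N$ with the following properties. First, $Z(\bar a)$ holds iff $v(\bar a)=0$. Second, if $S(\bar a,\bar b)$ holds and $n\in\mathbb N$, then $v(\bar a)=n$ iff $v(\bar b)=n+1$.
- **(C2)** For every $n$, some finite colored model of $T$ has tuples $\bar a_0,\dots,\bar a_n$ with $Z(\bar a_0)$ and $S(\bar a_t,\bar a_{t+1})$ for all $t<n$.

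For linear orders, $Z$ can say that $x$ is least, and $S$ that $x<y$ with no value in between.

**Theorem 3.2.** If $T$ has a counter, then the star-free node expressions with a finite $T$-model are recursively inseparable from those with no $T$-model.

*Proof.* Consider deterministic two-counter machines started at zero, with an accepting and a rejecting halting state. Those that accept are recursively inseparable from those that reject [Min67]. Given a machine, we build a conjunction of node expressions. It uses a nominal $i$, relations $\mathsf u,\mathsf c,\mathsf n$, tuples $\bar{\mathsf r}_1,\bar{\mathsf r}_2$ of $s$ relations each, and a proposition for each machine state and each new predicate.

Let $\upsilon:=@_i\mathsf u$. For each new predicate $p$ we require $\neg\langle\upsilon\,p?=\upsilon(\neg p)?\rangle$. The values reached by $\upsilon$ then form a colored model $A_0$ of $T$. The expression
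$$\mathrm{reg}(\alpha):=\langle\alpha=\upsilon\rangle\wedge\neg\langle\alpha\ne\alpha\rangle$$
says that $\alpha$ is a *register*: it reaches exactly one value, and this value is in $A_0$.

For a simple formula $\psi$ and registers $\bar\alpha$, there is an expression $\psi[\bar\alpha]$ saying that their values satisfy $\psi$ in $A_0$. To see this, it suffices to treat $\exists\bar z\,(\theta\wedge\bigwedge_j\lambda_j(w_j))$, where $\theta$ is a quantifier-free $\sigma$-formula, each $w_j$ is a variable, and each $\lambda_j$ is a new predicate or its negation. Take a comparison whose arguments are $\bar\alpha$, one copy of $\upsilon$ for each variable of $\bar z$, and the paths $\upsilon\lambda_j?$, with variables $w_j'$. Its condition is $\theta\wedge\bigwedge_jw_j=w'_j$.

Configurations are the $\mathsf c$-successors of $i$, which acts as a spy point [BS95]. Put $\Box\varphi:=i{:}[\mathsf c]\varphi$, and let $\mathsf r$ range over $\bar{\mathsf r}_1\bar{\mathsf r}_2$. We require
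$$i{:}\langle\mathsf c\rangle(q_0\wedge Z[\bar{\mathsf r}_1]\wedge Z[\bar{\mathsf r}_2]),\qquad \Box\Big(\neg q_{\rm rej}\wedge[\mathsf n]\langle\mathsf c^-\rangle i\wedge\bigwedge_{\mathsf r}\mathrm{reg}(\mathsf r)\Big),$$
and $\Box(q\to I_q\wedge\bigwedge_{\mathsf r}\mathrm{reg}(\mathsf{nr}))$ for each non-halting state $q$. To define $I_q$, let $\mathrm{keep}_e$ be the conjunction of $\langle\mathsf r=\mathsf{nr}\rangle$ over $\mathsf r$ in $\bar{\mathsf r}_e$. If $q$ increments counter $e$ and goes to $q'$, then $I_q$ is
$$\mathrm{keep}_{3-e}\wedge S[\bar{\mathsf r}_e,\mathsf n\bar{\mathsf r}_e]\wedge\langle\mathsf n\rangle q'.$$
If $q$ goes to $q'$ when counter $e$ is zero, and otherwise decrements it and goes to $q''$, then $I_q$ is
$$\mathrm{keep}_{3-e}\wedge\big(Z[\bar{\mathsf r}_e]\to\mathrm{keep}_e\wedge\langle\mathsf n\rangle q'\big)\wedge\big(\neg Z[\bar{\mathsf r}_e]\to S[\mathsf n\bar{\mathsf r}_e,\bar{\mathsf r}_e]\wedge\langle\mathsf n\rangle q''\big).$$

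Take any $T$-model of the conjunction. By (C1) and induction, every configuration of the run is represented at a $\mathsf c$-successor of $i$, with counter values given by $v$. Hence the machine does not reject. Conversely, if it accepts in $n$ steps, (C2) gives a finite $T$-model with one $\mathsf c$-successor of $i$ per configuration and one $\mathsf u$-successor per value. ∎

We now give two sources of counters. A quantifier-free formula $\phi(\bar x;\bar y)$ has the *order property* if some model of $T$ contains tuples $\bar a_i,\bar b_i$ ($i\in\mathbb N$) such that, for $i\neq j$, $\phi(\bar a_i,\bar b_j)$ holds iff $i<j$. We call $T$ *stable* if no quantifier-free formula has this property.

**Lemma 3.3.** If $T$ is not stable, it has a counter.

*Proof.* Choose $\phi(\bar x;\bar y)$ with the order property and $|\bar x|$ minimal. By Ramsey's theorem and compactness, we may take the witnesses to form an indiscernible sequence $(\bar a_i\bar b_i)_{i\in\mathbb Q}$. Given $n$, put $\bar c_t=\bar b_{t-1/2}$ and restrict to the entries of $\bar a_0,\dots,\bar a_{n-1},\bar c_0,\dots,\bar c_n$. Let the predicate $U_l$ hold of the $l$-th entries of $\bar a_0,\dots,\bar a_{n-1}$.

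Let $\bar u\in\prod_lU_l$ and $t<n$. We compare $\phi(\bar u,\bar c_t)$ with $\phi(\bar u,\bar c_{t+1})$. If all entries of $\bar u$ have index $t$, the first is false and the second is true. If none has index $t$, they agree by indiscernibility. They also agree in the remaining case. Otherwise, let the index of the entries with index $t$, and that of $\bar b$, vary in $(t-1,t+1)$. Treating the other entries as part of $\bar y$, we get the order property for $\phi$ or $\neg\phi$ with a shorter $\bar x$.

Define
$$X(\bar y,\bar z)=\Big\{\bar u\in\prod_lU_l:\phi(\bar u,\bar y)\wedge\neg\phi(\bar u,\bar z)\Big\}.$$
We have shown that $X(\bar c_t,\bar c_0)$ consists of the $t$ distinct tuples $\bar a_0,\dots,\bar a_{t-1}$. Let $Z(\bar y\bar z)$ say that $X(\bar y,\bar z)$ is empty. Let $S(\bar y\bar z,\bar y'\bar z')$ say that $X(\bar y',\bar z')$ is $X(\bar y,\bar z)$ with exactly one new tuple. These formulas are simple and satisfy (C2). For (C1), let $v$ be the size of $X$ when this is finite. ∎

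**Definition 3.4.** $T$ has *trails* if there is $K$ such that the following exist for every $n$: a model $A$ of $T$ colored with $K$ colors, mutually disjoint tuples $\bar a_0,\dots,\bar a_n\in A^2$, and sets $H_t\subseteq A$ ($t<n$) of size at most $K$ that contain $\bar a_t$ and $\bar a_{t+1}$. We require that every color-preserving embedding $H_t\to A$ that fixes $\bar a_{t+1}$ also fixes $\bar a_t$.

**Lemma 3.5.** If $T$ has trails, it has a counter.

*Proof.* We may assume $A=\bigcup_tH_t$. List $H_t$ as $\bar a_t\bar a_{t+1}\bar z_t$, with $|\bar z_t|=K$ and repetitions allowed. Let $\tau_t$ be the colored type of this list. There are finitely many possible types $\tau$. Mark the first entry of $\bar a_{t+1}$ by a new predicate $I_{\tau_t}$, and the first entry of $\bar a_0$ by a new predicate $I_0$. Put $Z(\bar x):=I_0(x_1)$ and
$$S_0(\bar x,\bar y):=\bigvee_\tau\big(I_\tau(y_1)\wedge\exists\bar z\,\tau(\bar x,\bar y,\bar z)\big),$$
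$$S(\bar x,\bar y):=S_0(\bar x,\bar y)\wedge\neg Z(\bar y)\wedge\neg\exists\bar x'\,(S_0(\bar x',\bar y)\wedge\bar x'\ne\bar x).$$
The trail condition makes $\bar a_t$ the only $S_0$-predecessor of $\bar a_{t+1}$, which gives (C2). In any colored structure, a tuple has at most one $S$-predecessor, and none if it satisfies $Z$. So (C1) holds when $v(\bar a)$ is the length of the $S$-path from a $Z$-tuple to $\bar a$, if there is one. ∎

## 4. Data Theories without Counters

In this section $T$ is stable and has no trails. We show that it has bounded shrub-depth.

We use a standard consequence of stability: the type of a finite subsequence of an infinite indiscernible sequence does not depend on its order. Otherwise, swapping two adjacent terms would change the truth value of a formula, and stretching the index set to $\mathbb Q$ would give the order property.

### 4.1. Arrays

**Definition 4.1.** An *array* is a model $B$ of $T$ with universe $F\sqcup(P\times\mathbb Z)$ on which every permutation of $\mathbb Z$ induces an automorphism fixing $F$ pointwise. We write $x^i$ for $(x,i)$, and call $P^i$ the $i$-th *row*. Let $O=B\setminus(P^1\cup P^2)$.

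Disjoint sets $X,Y\subseteq P$ are *independent*, written $X\perp Y$, if
$$\bar x^1\bar y^1\bar c\equiv\bar x^2\bar y^1\bar c$$
for all tuples $\bar x$ from $X$, $\bar y$ from $Y$ and $\bar c$ from $O$. A nonempty set is *connected* if it has no partition into two nonempty independent sets. A *link* is a connected set of size at most $r$. Two elements are *adjacent* if they lie in a common link. *Components* and distances refer to this graph on $P$.

Independence is symmetric and passes to subsets. Hence the union of two intersecting connected sets is connected. Dependence is always witnessed by a single atom, and so by at most $r$ elements. Since rows can be permuted, we have the following rule.

(†) Suppose that $X\perp Y$ and that the entries of a tuple in some row all come from $X\cup Y$. Then moving those from $X$ to an unused row preserves the type of the tuple.

**Lemma 4.2.** If $X$ and $Y$ are disjoint and no link inside $X\cup Y$ meets both, then $X\perp Y$.

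*Proof.* We may assume that both sets are nonempty and that $|X\cup Y|\le r$. We use induction on this size. The set $X\cup Y$ splits into nonempty independent sets $W_1,W_2$. Put $X_l=X\cap W_l$ and $Y_l=Y\cap W_l$. By induction, $X_l\perp Y_l$.

Fix $\bar c$ from $O$. We may assume that it avoids rows 3 and 4. Write $(i,j,k,l)$ for the type of $X_1^iY_1^jX_2^kY_2^l$ over $\bar c$. By (†),
$$(1,1,1,1)=(1,1,3,3)=(2,1,3,3)=(2,1,4,3)=(2,1,2,3)=(2,1,2,1).$$
The five steps use $W_1\perp W_2$, $X_1\perp Y_1$, $X_2\perp Y_2$, $X_1\perp X_2$ and $Y_1\perp Y_2$. ∎

The next lemma says that two copies of one element determine two copies of a whole connected set.

**Lemma 4.3.** Let $W\subseteq P$ be finite and connected. There is a set $H$ with $W^1\cup W^2\subseteq H\subseteq W^1\cup W^2\cup O$, of size bounded in terms of $|W|$, with the following property.

Let $W'\perp W$, and let $f:H\to B$ be an embedding that sends every element it moves into $W'^1\cup W'^2\cup O$. If $f$ fixes $w^1$ and $w^2$ for one $w\in W$, it does so for all $w\in W$.

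*Proof.* For each pair of disjoint dependent subsets of $W$, put into $H$ a tuple $\bar c$ of length at most $r$ that witnesses the dependence.

Let $X$ be the set of $w\in W$ with both copies fixed, and suppose $\emptyset\ne X\ne W$. As $W$ is connected, there is an inclusion-minimal $Y\subseteq W\setminus X$ that is not independent of $X$. Let $\bar x,\bar y$ list $X,Y$, and let $\bar c$ be the chosen witness. Applying $f$ to $\bar x^1\bar y^1\bar c\not\equiv\bar x^2\bar y^1\bar c$ gives
$$\bar x^1\bar y_0^1\bar d\not\equiv\bar x^2\bar y_0^1\bar d.$$
Here $\bar y_0$ lists the $y\in Y$ with $y^1$ fixed, and $\bar d$ lies in $W'^1\cup W'^2\cup O$. By (†), on both sides we can move the entries in $W'^1$ and in $W'^2$ to two unused rows. So $\bar y_0$ is not independent of $X$, and $\bar y_0=\bar y$ by minimality.

Exchanging rows 1 and 2 in this argument shows that $f$ also fixes $\bar y^2$. Thus the nonempty set $Y$ lies in $X$, a contradiction. ∎

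**Lemma 4.4.** Every component of an array has finite diameter.

*Proof.* Otherwise, for every $n$ there is a shortest path $w_0,\dots,w_n$. Choose links $e_t\ni w_t,w_{t+1}$. If an element of $e_s$ is equal or adjacent to one of $e_t$, then $|s-t|\le2$.

For each $u\in P':=\bigcup_te_t$, choose $s$ with $u\in e_s$. Let $\kappa(u)$ consist of $s\bmod5$ and the position of $u$ in a listing of $e_s$. Let $W'_t$ consist of the elements of $P'$ that are neither in $e_t$ nor adjacent to an element of it. Then $\kappa$ is injective on $P'\setminus W'_t$, and $W'_t\perp e_t$ by Lemma 4.2.

Take $H_t$ from Lemma 4.3 for $e_t$, and let $A=\bigcup_tH_t$. Color $u^i$ by $(i,\kappa(u))$ for $i=1,2$, and give $A\cap O$ one further color. A color-preserving embedding $H_t\to A$ meets the hypothesis of Lemma 4.3 with $W'=W'_t$. So the tuples $\bar a_t=(w_t^1,w_t^2)$ show that $T$ has trails, a contradiction. ∎

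**Lemma 4.5.** Let $C$ be a component of an array. The tuples $\bar u^1$, for $\bar u$ of length at most $r$ from $C$, realize finitely many types over $F$.

*Proof.* Suppose not. We build a structure that is an array in two directions, and find trails along its diagonal.

*Extracting the structure.* Repeatedly split an infinite set of these types by an atomic formula, keep an infinite side, and pick a tuple from the other side. This gives tuples $\bar u_j$ from $C$ and $\bar c_j$ from $F$, of length at most $r$, with
$$\bar u_j^1\bar c_j\not\equiv\bar u_{j'}^1\bar c_j\qquad(j<j').\tag{1}$$
Fix $a\in C$. By Lemma 4.4, $a$ and $\bar u_j$ lie in a connected set $W_j$ of bounded size. Its connectedness has boundedly many witnesses, which we take in $F$ and rows $3,\dots,r+2$.

Let $\bar w_j$ list, without repetition, the elements of $P$ that occur in $W_j$ or in these witnesses. Let $\bar f_j$ likewise list the elements of $F$ that occur in $\bar c_j$ or in the witnesses. Passing to a subsequence, we may assume that all these objects occupy the same positions for every $j$. Put $\gamma_j=((\bar w_j^i)_{i\in\mathbb Z},\bar f_j)$.

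By Ramsey's theorem and compactness, we can replace $(\gamma_j)$ by an indiscernible sequence indexed by $\mathbb Z$, in a model of $T$, keeping every quantifier-free formula true of all increasing subsequences. We retain the notation, and let $B'$ be the substructure on its entries. Permutations of the index $i$ still preserve types. By stability, so do permutations of $j$.

Suppose that position $p$ of $\gamma_j$ equals position $p'$ of $\gamma_{j'}$, with $j\ne j'$. By symmetry, position $p'$ is constant along the sequence. Then $p=p'$, as $\gamma_j$ has no repetitions. It follows that the elements of $B'$ fall into finitely many *kinds*, and those of one kind are indexed bijectively by nothing, by $i$, by $j$, or by $(i,j)$. So $B'$ is an array with respect to $i$, the *row array*, and with respect to $j$, the *column array*.

*Connections.* By (1), the nonconstant entries of $\bar u^1$ and those of $\bar c$ are dependent in the column array. By Lemma 4.2, a link of that array contains one entry of each, say $b_{1,\cdot}$ and $c$. Here $b$ is a kind with two indices, and $c$ has no row index. Permuting rows gives a link containing $b_{0,\cdot}$ and $c$. Hence a finite connected set of the column array contains $b_{0,\cdot}$ and $b_{1,\cdot}$.

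In the row array, each $W_j$ is still connected and contains $a$. Hence $W_0\cup W_1$ is connected, and it contains $b_{\cdot,0}$ and $b_{\cdot,1}$.

*The trails.* Apply Lemma 4.3 to the first set with columns $0,1$, and to the second with rows $1,2$. Let $H_0$ be the union of the resulting sets, and let $L$ bound the absolute values of its indices. Obtain $H_t$ by adding $t$ to all indices. Color $A=\bigcup_{t<n}H_t$ by kinds and by indices modulo $4L+1$.

Let $f:H_t\to A$ be a color-preserving embedding. If $f(z)$ has an index in $\{t,t+1,t+2\}$, then all its indices are within $3L$ of $t$, so $f(z)=z$. Thus Lemma 4.3 applies with $W'=\emptyset$, in both arrays.

Put $\bar a_t=(b_{t,t},b_{t+1,t})$, and suppose that $f$ fixes $\bar a_{t+1}$. Using rows $t+1,t+2$, it fixes $b_{t+1,t}$. Using columns $t,t+1$, it then fixes $b_{t,t}$. So $T$ has trails, a contradiction. ∎

### 4.2. Components over a Submodel

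Assume from now on that $T$ has unbounded shrub-depth. Consider the hereditarily finite sets, with $\in$ and a predicate for the finite models of $T$. Let $\mathbb V$ be an $\aleph_1$-saturated elementary extension. By saturation, some $A\in\mathbb V$ satisfies the predicate and is not $m$-shallow in itself for any $m\in\mathbb N$. Seen from outside, $A$ is a model of $T$.

A subset of $A$ is *internal* if it belongs to $\mathbb V$. It is *shallow* if it is internal and, for some $m\in\mathbb N$, $\mathbb V$ satisfies that it is $m$-shallow in $A$. Thus $A$ is not shallow.

A *base* is a countable elementary submodel $M$ of $\mathbb V$ with $A\in M$. Given a base, put $F=A\cap M$ and $P=A\setminus F$. By elementarity, there is an ultrafilter on the maps $g:A\to F$ such that each first-order formula over $M$ true of a tuple $\bar x$ is true of $g\bar x$ for almost all $g$. In particular, each element of $F$ is fixed by almost all $g$. We write $\lim_g$ for truth at almost all $g$.

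Define a structure on $F\sqcup(P\times\mathbb Z)$ as follows. For $\phi$ atomic over $F$ and $i_1<\dots<i_n$, let
$$\phi(\bar x_1^{i_1},\dots,\bar x_n^{i_n})\iff\lim_{g_1}\cdots\lim_{g_n}\phi(g_1\bar x_1,\dots,g_n\bar x_n).$$
This rule also evaluates equality correctly. Every finite part of the structure embeds in $F$, so it is a model of $T$. Each row together with $F$ is a copy of $A$, and the rows are indiscernible over $F$. By stability, the structure is an array. We call its components the *components over $M$*.

Exchanging two rows shows that, for $\phi$ quantifier-free over $F$ and tuples $\bar x,\bar y$ from $A$,
$$\lim_g\phi(g\bar x,\bar y)\iff\lim_g\phi(\bar x,g\bar y).$$
These truth values form a type $\bar x\otimes\bar y$ over $F$, which therefore depends only on $\mathrm{tp}(\bar x/F)$ and $\mathrm{tp}(\bar y/F)$. Moreover,
$$X\perp Y\iff\mathrm{tp}(\bar x\bar y/F)=\bar x\otimes\bar y\ \text{ for all $\bar x$ from $X$ and $\bar y$ from $Y$}.\tag{2}$$
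Indeed, the entries of $\bar c$ in Definition 4.1 that are not in $F$ can be moved to negative rows. Their limits are then outermost, so they act as parameters from $F$.

We also need the usual definability of stable types.

(‡) For each $\bar x$ and quantifier-free $\phi$, there is a finite $F_0\subseteq F$ such that $\lim_g\phi(g\bar x,\bar y)$ depends only on $\mathrm{tp}(\bar y/F_0)$.

If this fails, make the following choices recursively. Let $\bar y_n,\bar y'_n$ have the same type over $\bar c_0,\dots,\bar c_{n-1}$ but different limits. Let $\bar c_n=g\bar x$ agree with the limit on all $\bar y_i,\bar y'_i$ with $i\le n$. Then $\phi(\bar c_j,\bar y_i)$ and $\phi(\bar c_j,\bar y'_i)$ differ iff $i\le j$, contradicting stability.

Let $F_0\subseteq A$ be finite, and let $\Phi$ be a function on pairs of types over $F_0$ of tuples of length at most $r$. A pair $(X,Y)$ of subsets of $A$ *obeys* $\Phi$ if
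$$\mathrm{tp}(\bar x\bar y/F_0)=\Phi(\mathrm{tp}(\bar x/F_0),\mathrm{tp}(\bar y/F_0))$$
for all such tuples $\bar x$ from $X$ and $\bar y$ from $Y$.

**Lemma 4.6.** Let $C$ be a component over $M$. Then $(C,A\setminus C)$ obeys some $\Phi$ over a finite $F_0\subseteq F$. Moreover, $C$ is internal and is, in $\mathbb V$, a connected component of a graph $G\in M$.

*Proof.* By Lemma 4.5 and (‡), there is a finite $F_0$ such that $\lim_g\phi(g\bar x,\bar z)$ is determined by $\mathrm{tp}(\bar x/F)$ and $\mathrm{tp}(\bar z/F_0)$, for all parameter-free atoms $\phi$, all $\bar x$ from $C$ and all $\bar z$ from $A$.

Tuples of length at most $r$ from $C$ have finitely many types over $F$, and these have finitely many $\otimes$-products. Enlarge $F_0$ to distinguish all these types. Then, for $\bar x$ from $C$ and $\bar y$ from $A$ of length at most $r$, the restriction of $\bar x\otimes\bar y$ to $F_0$ is a function of $\mathrm{tp}(\bar x/F_0)$ and $\mathrm{tp}(\bar y/F_0)$. Extend this function arbitrarily to $\Phi$.

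Lemma 4.2 gives $C\perp P\setminus C$, so $(C,A\setminus C)$ obeys $\Phi$ by (2). Also, for disjoint $X,Y\subseteq C$ with $|X\cup Y|\le r$, the choice of $F_0$ ensures that $(X,Y)$ obeys $\Phi$ iff $X\perp Y$.

Call a set of size at most $r$ *$\Phi$-connected* if no ordered partition of it into two nonempty parts obeys $\Phi$. Let $G$ join two elements of $A$ when they lie in such a set. Since $G$ is defined from $A$ and the finite objects $F_0,\Phi$, it belongs to $M$. A set meeting $C$ is $\Phi$-connected iff it is a link inside $C$. So $C$ is closed under adjacency in $G$ and, by Lemma 4.4, is a ball of finite radius in $G$. ∎

### 4.3. Bounding the Depth

The following lemma concerns finite structures, and transfers to $\mathbb V$.

**Lemma 4.7.** For each $m$ there is $m'$ such that the following hold in every finite $\sigma$-structure $A$.

1. The union of two $m$-shallow sets is $m'$-shallow.
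2. Let $|F_0|\le m$, and let $\mathcal X$ be a family of disjoint $m$-shallow subsets of $A\setminus F_0$. If all pairs $(X,A\setminus X)$ with $X\in\mathcal X$ obey the same $\Phi$ over $F_0$, then $\bigcup\mathcal X$ is $m'$-shallow.

*Proof.* (1) Let the sets be $X$ and $Y$. Choose $Y_0\subseteq Y$ of bounded size that realizes every type of a tuple of length at most $r$ in the nesting of $Y$. Restrict the nesting of $X$ to $X\setminus Y$, and add to each color the type of the element over $Y_0\cap X$ in the nesting of $X$. Tuples $\bar x,\bar x'$ of the same type in this refined nesting have the same $\sigma$-type over $Y_0\cup(A\setminus X)$.

Take the disjoint union with the nesting of $Y$, using disjoint colors. Let $\bar y,\bar y'$ from $Y$ have the same nesting type, realized by $\bar y_0$ in $Y_0$. For an atom $\phi$ and $\bar z$ outside $X\cup Y$,
$$\phi(\bar x,\bar y,\bar z)\iff\phi(\bar x,\bar y_0,\bar z)\iff\phi(\bar x',\bar y_0,\bar z)\iff\phi(\bar x',\bar y',\bar z).$$

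(2) Use the partition $\mathcal X$ as the coarsest equivalence, and the given nestings below it. In each $X\in\mathcal X$, the nesting type of a tuple of length at most $r$ determines its $\sigma$-type over $F_0$. Add this finite table to the colors of the elements of $X$.

Consider a tuple $\bar x_1\cdots\bar x_s\bar z$ of length at most $r$, with the $\bar x_l$ in distinct members of $\mathcal X$ and $\bar z$ outside all of them. The new nesting type determines every $\mathrm{tp}(\bar x_l/F_0)$. From these and $\mathrm{tp}(\bar z/F_0)$, we obtain the type of the whole tuple by applying $\Phi$ $s$ times. ∎

Call $D\subseteq A$ *closed over $M$* if it contains every component over $M$ that it meets.

**Lemma 4.8.** Let $D\in M$ be closed over $M$. If every component over $M$ inside $D$ is shallow, then $D$ is shallow.

*Proof.* We show that each $a\in D$ lies in a shallow subset of $D$ that belongs to $M$. If $a\in F$, take $\{a\}$.

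Otherwise let $C$ be the component of $a$, take $F_0,\Phi,G$ from Lemma 4.6, and let $m\ge|F_0|$ be such that $C$ is $m$-shallow. In $\mathbb V$, let $\mathcal X$ be the family of connected components $X$ of $G$ such that $X\subseteq D\setminus F_0$, $X$ is $m$-shallow, and $(X,A\setminus X)$ obeys $\Phi$. Then $\mathcal X\in M$ and $C\in\mathcal X$. By Lemma 4.7(2), $\bigcup\mathcal X$ is the required set.

As $M$ is countable, saturation shows that finitely many of these sets cover $D$. Now apply Lemma 4.7(1). ∎

**Lemma 4.9.** Let $(C,A\setminus C)$ obey some $\Phi$ over $F_0$, and let $M\supseteq F_0$ be a base. If $C\in M$ or $C\cap M=\emptyset$, then $C$ is closed over $M$.

*Proof.* Take limits with respect to $M$. Let $\phi$ be a parameter-free atom, with $\bar x$ from $C$ and $\bar y$ from $A\setminus C$. Under either hypothesis, for almost all $g$ the tuple $g\bar y$ lies outside $C$ and has the type of $\bar y$ over $F_0$. Hence $\phi(\bar x,\bar y)$ holds iff $\lim_g\phi(\bar x,g\bar y)$.

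Parameters from $F$ can be absorbed into $\bar x$ and $\bar y$, because almost all $g$ fix them. By (2), $P\cap C\perp P\setminus C$. So no link meets both sides. ∎

**Theorem 4.10.** Every data theory of unbounded shrub-depth has a counter.

*Proof.* Otherwise, by Lemmas 3.3 and 3.5, all the assumptions of this section hold. We construct bases $M_0\subseteq M_1\subseteq\cdots$ and non-shallow sets $D_0\supseteq D_1\supseteq\cdots$ such that $D_n$ belongs to $M_n$ and is closed over $M_n$.

Start with $D_0=A$ and any base. Given $D_n$, Lemma 4.8 provides a non-shallow component $D_{n+1}\subseteq D_n$ over $M_n$. It is internal by Lemma 4.6. Let $M_{n+1}\supseteq M_n$ be a base with $D_{n+1}\in M_{n+1}$. By Lemmas 4.6 and 4.9, $D_{n+1}$ is closed over $M_{n+1}$.

By saturation there is $a\in\bigcap_nD_n$. Since $D_{n+1}\cap M_n=\emptyset$, the element $a$ lies outside the base $M_\omega=\bigcup_nM_n$. Let $C$ be its component over $M_\omega$. Take $F_0$ from Lemma 4.6, and choose $n$ with $F_0\subseteq M_n$.

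As $C\cap M_n=\emptyset$, Lemma 4.9 shows that $C$ is closed over $M_n$. Thus $D_{n+1}\subseteq C$. But $D_{n+1}$ is nonempty and belongs to $M_{n+1}$, so it has an element in $M_{n+1}$. This contradicts $C\cap M_\omega=\emptyset$. ∎

## 5. Complexity of the Satisfiability Problem

In this section $T$ has bounded shrub-depth, witnessed by $m$. We use an auxiliary path $\mathsf U$ that relates all pairs of nodes, and count it as star-free.

### 5.1. Two Reductions

**Lemma 5.1.** A node expression $\varphi$ can be translated in polynomial time into an expression $\varphi'$ such that $\varphi$ has a (finite) $T$-model iff $\varphi'$ has a (finite) model whose values form an $m$-nesting. The translation adds no stars, and its new comparisons have bounded arity.

*Proof.* A *table* $\Theta$ defines each relation of $\sigma$ by a quantifier-free formula about $m$-nestings. Up to equivalence there are finitely many tables. Each finite model of $T$ arises from a nesting by some table.

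If $A\models T$ is infinite, a single table works for all its finite substructures. Otherwise all tables would fail on the union of finitely many of them. By compactness, $A$ itself arises from a nesting by that table.

The finite nestings that $\Theta$ turns into models of $T$ are closed under substructures. Finite $m$-nestings are well-quasi-ordered by embeddings, by repeated use of Higman's lemma [Hig52]. So this class is given by finitely many forbidden substructures. Let the quantifier-free formula $\psi_\Theta$ say that its arguments include a forbidden substructure. Let $\varphi^\Theta$ result from substituting the definitions of $\Theta$ into $\varphi$. Since unused values can be discarded, we may take
$$\varphi'=\bigvee_\Theta\big(\varphi^\Theta\wedge\neg\langle\mathsf U,\dots,\mathsf U\rangle_{\psi_\Theta}\big).\qquad∎$$

In the rest of Sections 5.1–5.3, the values of the models we construct form $m$-nestings. An expression is *plain* if it has no nominals, jumps or $\mathsf U$.

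**Lemma 5.2.** A node expression $\varphi$ can be translated in polynomial time into a plain expression $\varphi^\circ$, with new propositions $p_i$ and new comparisons of arity at most two, such that:

1. if $\varphi$ is satisfiable, so is $\varphi^\circ$;
2. given a connected model of $\varphi^\circ$, merging the $p_i$-nodes, for each nominal $i$ of $\varphi$, yields a model of $\varphi$.

*Proof.* Replace $i$ by $p_i$ and $@_i$ by $\mathsf Up_i?$. Prefix each step $\mathsf a$ or $\mathsf a^-$ by $J:=\top?\cup\bigcup_ip_i?\,\mathsf U\,p_i?$. Add the conjuncts
$$\langle\mathsf U\rangle p_i,\qquad\neg\langle\mathsf Up_i?\ne\mathsf Up_i?\rangle,\qquad\langle\mathsf U\rangle(p_i\wedge p)\to[\mathsf U](p_i\to p),$$
where $p$ ranges over the propositions used, old and new. Finally, replace $\mathsf U$ by $(\bigcup_{\mathsf a}(\mathsf a\cup\mathsf a^-))^*$, where $\mathsf a$ ranges over the relations of $\varphi$ and one new relation.

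For (1), interpret the new relation as $N^2$ and $p_i$ as the node named $i$. For (2), the conjuncts make $J$ an equivalence that respects values and the propositions used. By induction, a translated node expression holds at $x$ iff the original holds at the class $[x]$. Simultaneously, a translated path leads from $x$ into exactly the classes that the original reaches from $[x]$. ∎

### 5.2. Mosaics

Fix a plain expression $\varphi$ whose comparisons have arity at most $k$. For each argument $\alpha$ of a comparison in $\varphi$, take an automaton of linear size with initial state $q_\alpha$. Its transitions are *steps* $\mathsf s\in\{\mathsf a,\mathsf a^-\}$ and *tests*; an empty transition is a test that always succeeds. The automata are disjoint, except for a common final state $q_f$ with no outgoing transitions. Let $Q$ be the set of all states. In a model, let $D(x,q)$ be the set of values $\delta(y)$ such that there is a run from $(x,q)$ to $(y,q_f)$.

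We view an $m$-nesting as a *value tree* of height $h=m+1$. Its leaves are the colored values, and its vertices at depth $j$, for $1\le j\le m$, are the $E_j$-classes. We call all vertices *classes*. A node $x$ labels the leaves by $\chi_x(d)=\{q:d\in D(x,q)\}$.

**Definition 5.3.** A *pattern* is a finite tree with colored leaves, all at the same depth, at most $h$. Its leaves are labelled by nonempty subsets of $Q$ whose sizes sum to at most $k$. In a labelled value tree, a class $c$ *matches* a pattern $\pi$ if there is an injective map of $\pi$ into the tree that sends the root to $c$, preserves the child relation, leaves and colors, and sends each leaf to one with a superset of its label.

There are at most $\nu=(h+1)(m|Q|k^h+1)^k$ patterns up to isomorphism. Any tuple that witnesses a comparison spans a pattern. So the comparisons true at $x$ are determined by the patterns that the root matches under $\chi_x$.

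**Lemma 5.4.** Let $\mathcal T$ be a labelled value tree, $K$ a subtree with a labelling of its own, and $c\in K$ an inner class. Suppose that whenever a child $c'$ of $c$ matches a pattern in $\mathcal T$, either $c'$ lies in $K$ and matches it there, or $k$ children of $c$ match it in $K$. Then every pattern matched by $c$ in $\mathcal T$ is matched by $c$ in $K$.

*Proof.* The root of a pattern has at most $k$ children. Keep the images that satisfy the first alternative. For the others, choose unused matching children one at a time. ∎

**Definition 5.5.** A *mosaic* is a tuple $t=(\Gamma,L,K,\chi,d)$. Here $\Gamma$ is a set of node subexpressions of $\varphi$, $L$ is a preorder on $Q$, $K$ is a value tree with branching at most $k\nu+2$, $\chi$ labels its leaves by subsets of $Q$, and $d$ is a leaf. We require:

- **(M1)** $\Gamma$ respects $\neg$ and $\wedge$. It contains a subexpression $\langle\alpha_1,\dots,\alpha_s\rangle_\theta$ iff $\theta$ holds of some leaves $d_1,\dots,d_s$ with $q_{\alpha_l}\in\chi(d_l)$.
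- **(M2)** $L$ contains $(q,q')$ for each test from $q$ to $q'$ that succeeds according to $\Gamma$.
- **(M3)** $q_f\in\chi(d)$. If $(q,q')\in L$ and $q'\in\chi(e)$, then $q\in\chi(e)$.

Given mosaics $t,t'$ and a step $\mathsf s$, write $q\to q'$ if $(q,q'')\in L_t$ for some $q''$ with an $\mathsf s$-transition to $q'$. Define $\to'$ in the same way from $L_{t'}$ and the inverse step $\mathsf s^-$. For patterns, write $\pi\to\pi'$ if they have the same colored tree and, at each leaf, every state $q$ of $\pi$ satisfies $q\to q'$ for some state $q'$ of $\pi'$.

An *$\mathsf s$-joint* from $t$ to $t'$ identifies a nonempty parent-closed part of $K_t$ with one of $K_{t'}$, by a color-preserving isomorphism. The identified classes are *shared*. The following must hold, and so must the conditions obtained by exchanging $t$ with $t'$ and $\mathsf s$ with $\mathsf s^-$.

- **(J1)** If $q\to q'\to' q''$, then $(q,q'')\in L_t$.
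- **(J2)** If $e$ is a shared leaf, $q\to q'$ and $q'\in\chi_{t'}(e)$, then $q\in\chi_t(e)$.
- **(J3)** Let $c$ be shared and $\pi\to\pi'$. Suppose that, in $K_{t'}$, the pattern $\pi'$ is matched by $k$ children of $c$ or by an unshared child of $c$. Then $k$ children of $c$ match $\pi$ in $K_t$.

Given a set $\mathcal S$ of mosaics, consider triples $(t,e,q)$ with $t\in\mathcal S$ and $e$ a leaf of $K_t$. A *move* follows either a test that succeeds according to $\Gamma_t$, or an $\mathsf s$-transition together with an $\mathsf s$-joint into $\mathcal S$ that shares $e$. The set $\mathcal S$ is *self-supporting* if every triple with $q\in\chi_t(e)$ leads by moves to some $(t',d_{t'},q_f)$.

Condition (J3) allows a class to be forgotten only when there are enough others like it.

**Lemma 5.6.** If $\varphi$ is satisfiable, some self-supporting set has a mosaic with $\varphi\in\Gamma$.

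*Proof.* Take a model of $\varphi$, with value tree $\mathcal T$. For a node $x$ and a value $e$, select a subtree $K(x,e)$ from the root down. Below a selected class, for each pattern, select $k$ children that match it under $\chi_x$, or all of them if there are fewer. Also select the children on the branches to $e$ and $\delta(x)$. By Lemma 5.4 and induction on height, a selected class matches the same patterns in $K(x,e)$ as in $\mathcal T$.

Let $t(x,e)$ consist of the subexpressions true at $x$, the preorder $\{(q,q'):D(x,q')\subseteq D(x,q)\}$, the tree $K(x,e)$ labelled by $\chi_x$, and the leaf $\delta(x)$. It is a mosaic.

Let $\mathsf s$ lead from $x$ to $y$. We claim that sharing $K(x,e)\cap K(y,e')$ gives a joint from $t(x,e)$ to $t(y,e')$. Since $q\to q'$ implies $D(y,q')\subseteq D(x,q)$, conditions (J1) and (J2) hold. For the same reason, if $\pi\to\pi'$, a class that matches $\pi'$ under $\chi_y$ matches $\pi$ under $\chi_x$. So under the hypothesis of (J3), either $k$ children of $c$ match $\pi$ in $\mathcal T$, or a matching child was not selected for $K(x,e)$. In both cases $k$ matching children were selected.

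Finally, if $e\in D(x,q)$, follow a run to a node with value $e$, using the mosaics $t(y,e)$ after each step. So the set of all $t(x,e)$ is self-supporting. ∎

**Lemma 5.7.** If a self-supporting set $\mathcal S$ has a mosaic $t_0$ with $\varphi\in\Gamma$, then $\varphi$ has a model whose underlying undirected graph is a tree of bounded degree.

*Proof.* Take mosaics up to isomorphism, so that $\mathcal S$ is finite. The nodes are the finite sequences of consecutive joints in $\mathcal S$ that start at $t_0$. A node $u$ carries a fresh copy $(\Gamma_u,L_u,K_u,\chi_u,d_u)$ of its last mosaic. If $v$ extends $u$ by an $\mathsf s$-joint, add one edge, so that $\mathsf s$ leads from $u$ to $v$.

Glue the trees $K_u$ along the joints. This gives a value tree $\mathcal T$ in which every $K_u$ embeds. For each class $c$, the set $N_c=\{u:c\in K_u\}$ is connected, and $N_{c'}\subseteq N_c$ for each child $c'$ of $c$. Put $\delta(u)=d_u$, and read the propositions from $\Gamma_u$.

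For now, let runs evaluate tests according to the sets $\Gamma_u$, and let $\hat\chi_u$ be the resulting labelling of $\mathcal T$. A run from $(u,q)$ to $(u,q')$ implies $(q,q')\in L_u$. This follows by induction on its length from (M2) and (J1), as the run splits into tests and excursions through neighbors. Cutting a run at its last visit to $u$ then gives:

(3) If there is a run from $(u,q)$ to $(w,q_f)$ with $w\ne u$, and $v$ is the neighbor of $u$ towards $w$, then there is a run from $(v,q')$ to $(w,q_f)$ for some $q'$ with $q\to q'$.

*Claim.* A class $c\in K_u$ matches the same patterns in $(K_u,\chi_u)$ as in $(\mathcal T,\hat\chi_u)$.

Self-support gives $\chi_u(e)\subseteq\hat\chi_u(e)$, which proves one direction. For the other, use induction on the height of $c$, for all $u$ at once.

Let $c$ be a leaf, and take a run from $(u,q)$ to $(w,q_f)$ with $d_w=c$. The path from $u$ to $w$ lies in $N_c$. Induction on its length, using (M3), (3) and (J2), gives $q\in\chi_u(c)$.

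Let $c$ be an inner class. By Lemma 5.4 and the induction hypothesis, it suffices to prove the following for all $u\in N_c$: if a child $c'\notin K_u$ matches $\pi$ under $\hat\chi_u$, then $k$ children of $c$ match $\pi$ in $K_u$. We use a second induction, on the distance from $u$ to $N_{c'}$.

Let $v$ be the neighbor of $u$ towards $N_{c'}$. Then $v\in N_c$. Every node with a value at or below $c'$ lies in $N_{c'}$. Applying (3) to each state in the labels of $\pi$ therefore gives a pattern $\pi'$, with $\pi\to\pi'$, that $c'$ matches under $\hat\chi_v$. If $c'\in K_v$, then $c'$ is unshared and matches $\pi'$ in $K_v$, by the induction on height. Otherwise $k$ children of $c$ match $\pi'$ in $K_v$, by the induction on distance. In both cases (J3) applies. This proves the Claim.

We now show by induction that a subexpression holds at $u$ iff it is in $\Gamma_u$. In the case of a comparison, the tests in its arguments are evaluated correctly by the induction hypothesis. The conclusion follows from (M1) and the Claim at the root of $\mathcal T$. ∎

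**Theorem 5.8.** If $T$ has bounded shrub-depth, satisfiability in $T$-models is decidable in time $2^{|\varphi|^{O(k)}}$, where $k$ is the largest arity in $\varphi$.

*Proof.* Apply Lemmas 5.1 and 5.2. As $m$ is fixed, a mosaic has size $|\varphi|^{O(k)}$. So all mosaics and joints can be listed within the stated time. Following Pratt [Pra79], repeatedly delete mosaics that violate self-support. Each check is a reachability problem on triples. What remains is the greatest self-supporting set, and Lemmas 5.6 and 5.7 apply. ∎

### 5.3. Finite Models

To obtain finite models we truncate multiplicities in the value tree, as in [GH15], while keeping nearby values apart.

**Theorem 5.9.** If $T$ has bounded shrub-depth, every star-free node expression with a $T$-model has a finite one.

*Proof.* By Lemma 5.1, we may assume that $\varphi$ is a satisfiable star-free expression over nestings, possibly with $\mathsf U$. Build the tree model of $\varphi^\circ$ from Lemma 5.7, and merge nodes to obtain a model of $\varphi$.

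Let $Q$ and $D(x,q)$ now refer to acyclic automata for the paths of $\varphi$ itself, with jumps and $\mathsf U$ as further transitions. Runs have at most $n=|Q|$ steps. Call the following finitely many sets *global*: the sets $D(y,q)$ for $y$ named in $\varphi$, and the sets $\bigcup_{y\in N}D(y,q)$.

For an unnamed node $x$, let $E_x$ consist of the values of the tree nodes within distance $n$ of $x$. For a named node, let $E_x=\emptyset$. A run that neither visits a named node nor uses $\mathsf U$ follows edges of the tree. Hence:

(4) Each $D(x,q)$ is the union of a subset of $E_x$ and some global sets.

Two classes *conflict* if they both lie on the branches leading to some $E_x$. The radius-$n$ neighborhoods of the sets $N_c$ are subtrees, and those of conflicting classes intersect. Degrees and mosaics are bounded, so each node lies in at most $\ell$ of these subtrees, for some $\ell$. In particular, $|E_x|\le\ell$. Order the classes by the depth of the top node of their subtree. An earlier intersecting subtree contains that top node, so a greedy assignment of $\ell$ *marks* separates conflicting classes.

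The *profile* of a leaf is its color together with the global sets that contain it. The profile of an inner class records its number of children of each profile, truncated at $\ell+k$. Obtain a finite tree $\mathcal T'$ by truncating these numbers in $\mathcal T$, from the root down.

Define a surjection $\rho:\mathcal T\to\mathcal T'$, also from the root down. It maps the children of $c$ with a given profile onto those of $\rho(c)$. It does so bijectively if there are at most $\ell+k$ of them. Otherwise it does so by a refinement of the partition into marks. Thus $\rho$ preserves profiles and is injective on the branches leading to each $E_x$.

A profile-preserving isomorphism between unions of fewer than $\ell+k$ branches of $\mathcal T$ and $\mathcal T'$ extends to any further branch, in either direction. Start with $\rho$ on $E_x$ and extend $k$ times. By (4), a quantifier-free condition on at most $k$ values has witnesses in given sets $D(x,q)$ iff it has witnesses in their images under $\rho$. By induction on subexpressions, replacing $\delta$ by $\rho\circ\delta$ preserves truth.

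Now there are finitely many values. Merge the nodes that agree on their value, on the nominals and subexpressions of $\varphi$, and on all the sets $D(\cdot,q)$ of the new model. The quotient is finite. We show by induction that it preserves the truth of subexpressions. Given this for the tests in a path, its runs project to the quotient. Conversely, each transition from $([x],q)$ to $([y],q')$ in the quotient satisfies $D(y,q')\subseteq D(x,q)$. So the path reaches the same values as before. ∎

### 5.4. The Lower Bound

The following encoding is in the style of lower bounds for query entailment [Lut08].

**Theorem 5.10.** If a data theory has an infinite model, satisfiability of star-free node expressions over it is 2ExpTime-hard.

*Proof.* We reduce from acceptance by an alternating machine that always halts and uses $2^n$ cells. We may assume that each configuration has two successors and that halting configurations repeat. Write configurations as words. A symbol of the $e$-th successor is then a function $f_e(w)$ of the window $w$ of three symbols around it.

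As in Theorem 3.2, configurations are the $\mathsf c$-successors of $i$, and the inverse axis makes them closed under successor relations $\mathsf n_1,\mathsf n_2$. Let $\lambda=\mathsf d^n$. Modal formulas of polynomial size impose the following at each configuration.

- Its $\lambda$-successors carry all addresses in bits $b_1,\dots,b_n$, by the usual binary tree formula.
- Each of them carries exactly one window, with end markers at the extreme addresses.
- Each of them has a $\mathsf t$-successor unless its address is maximal, and all its $\mathsf t$-successors carry the next address.
- No window contains the rejecting state. There are both an $\mathsf n_1$- and an $\mathsf n_2$-successor if the state is universal, and at least one otherwise.

A further modal formula says that some configuration is initial.

Let $\mu=@_i\mathsf c(\lambda\cup\lambda\mathsf t)$. The conjuncts $\neg\langle\mu\,b_j?=\mu(\neg b_j)?\rangle$ say that $\mu$-successors with equal values have equal addresses. For the converse we negate one comparison. Its arguments are two copies of $\mu$, with variables $x,y$, and two copies of $\mu\,l?$ for each address literal $l$, with variables $x_l,y_l$. All these paths reach some node. Its condition is
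$$x\ne y\wedge\bigwedge_{j\le n}\ \bigvee_{l\in\{b_j,\neg b_j\}}(x=x_l\wedge y=y_l).$$
Equality of values now means equality of addresses. At each configuration we require:

- $\neg\langle\lambda w?=\lambda w'?\rangle$ for distinct windows $w,w'$;
- $\neg\langle\lambda w?\mathsf t=\lambda w'?\rangle$ if the last two symbols of $w$ are not the first two of $w'$;
- $\neg\langle\lambda w?=\mathsf n_e\lambda w'?\rangle$ if the middle symbol of $w'$ is not $f_e(w)$.

In any model, each configuration node determines a word, and its $\mathsf n_e$-successors determine the $e$-th successor of that word. So a model yields an accepting strategy. Conversely, an accepting strategy yields a model, using any $2^n$ distinct values for the addresses. ∎

## 6. The Dichotomy

**Theorem 6.1.** Let $T$ be a set of universal sentences in a finite relational signature. Consider node expressions of Definition 2.1 over $T$-models.

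1. Suppose that $T$ has bounded shrub-depth. Then satisfiability is in 2ExpTime, and in ExpTime for each fixed bound on the arity of comparisons. Star-free expressions have the finite model property. If $T$ has an infinite model, satisfiability with unbounded arity is 2ExpTime-complete, with or without the star.
2. Otherwise, satisfiability and finite satisfiability are undecidable, already for star-free expressions whose arity is bounded by a constant depending on $T$.

*Proof.* Part (1) collects Theorems 5.8–5.10. Part (2) follows from Theorems 4.10 and 3.2, since the arities in that reduction depend only on the counter. ∎

The same line separates individual concrete domains.

**Corollary 6.2.** Let $\mathfrak D$ be any structure in a finite relational signature. Satisfiability of star-free expressions in models with values in $\mathfrak D$ is decidable iff the universal theory of $\mathfrak D$ has bounded shrub-depth. The same holds for finite satisfiability.

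*Proof.* Let $T$ be that theory. Its finite models embed in $\mathfrak D$. So both problems contain all expressions with a finite $T$-model, and only expressions with a $T$-model. Apply Theorems 5.8 and 5.9 in the bounded case, and Theorems 4.10 and 3.2 otherwise. ∎

For instance, $(\mathbb Q,<)$ is on the undecidable side, and the counter given after Definition 3.1 needs only ternary comparisons. We finish by returning to the equality criteria of Example 2.3.

**Corollary 6.3.** Let $T$ say that finitely many relations $\approx_{\mathsf c}$ are equivalences satisfying some pure axioms of the form
$$\bigwedge_{\mathsf c\in X}\langle @_i=_{\mathsf c}@_j\rangle\to\langle @_i=_{\mathsf d}@_j\rangle.$$
Satisfiability over $T$ for the language of Definition 2.1 is decidable iff, for any two criteria, $T$ implies that the first refines the second or $T$ implies that the second refines the first.

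*Proof.* If the criteria form a chain, the models of $T$ are themselves nestings.

Otherwise let $\mathsf c,\mathsf d$ be incomparable, and let $\mathsf c^+,\mathsf d^+$ be the sets of criteria that they refine. Take values $v_0,\dots,v_n$. Let consecutive values agree alternately on exactly $\mathsf c^+$ and on exactly $\mathsf d^+$. Let all other pairs of distinct values agree on exactly $\mathsf c^+\cap\mathsf d^+$. Each criterion is then an equivalence. The three sets are closed under the axioms, so this is a model of $T$.

Under one of $\mathsf c,\mathsf d$, the value $v_t$ is the only other value related to $v_{t+1}$. So $\bar a_t=(v_t,v_t)$ and $H_t=\{v_t,v_{t+1}\}$ form a trail. Apply Lemma 3.5 and Theorem 3.2. ∎

Thus multiway comparisons by city and country are decidable, while multiway comparisons by two unrelated criteria, such as city and price, are not.

## 7. Final Remarks

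For hybrid XPath with inverse axes and multiway comparisons, we have replaced the separate study of each data theory by one criterion. Either the data are definable from a bounded hierarchy of equalities and colors, or the logic can count with them.

Several questions remain. Finite satisfiability with the Kleene star is not covered by Theorem 6.1(1), and the finite model property fails there, as $[\mathsf a^*](\langle\mathsf a\rangle\top\wedge\neg\langle\top?=\mathsf{aa}^*\rangle)$ shows. The inverse axis in Theorem 3.2 can be traded for one star, by reading $\Box\varphi$ as $i{:}[\mathsf{cn}^*]\varphi$. We have no classification for the fragment with neither feature, for the fragment with binary comparisons only, or for models required to be trees. Finally, it would be useful to decide from a finite set of axioms whether it has bounded shrub-depth, and to turn the mosaics of Section 5 into a terminating tableau calculus.
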